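# INDEPENDENCE TESTS IN SPARSE BAYESIAN NETWORKS WITH BOUNDED TABLES: SAMPLE SIZE LINEAR IN THE ORDER GIVEN THE DAG, EXPONENTIAL GIVEN THE SKELETON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-based algorithms can save conditional independence (CI) tests by conditioning on more variables. However, the sample size of a general CI test is exponential in its order $k$, the size of the conditioning set. We ask when knowledge of the network makes this cost linear. Consider a fully observed Bayesian network on $N$ variables with bounded alphabets, where every possible configuration of a node and its parents has at least constant probability. Given the DAG, we prove that $\mathcal O(k\log(eN/k)/\varepsilon^2)$ samples distinguish independence from dependence of strength $\varepsilon$, for all tests of order at most $k$ simultaneously. This is optimal when $k/N$ and $\varepsilon$ are small, and it holds for any depth and treewidth. Given only the skeleton, a single test can require $2^{k/3}/4$ samples. This happens for faithful binary networks with $N=2^{\mathcal O(k)}$, maximum degree six and table entries at least $1/200$, where $\mathcal O(k)$ samples would suffice given the DAG. The results concern sample size, not running time.

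## 1 INTRODUCTION

The PC algorithm learns a Bayesian network by testing conditional independencies of increasing order (Spirtes et al., 2000). Several recent algorithms perform fewer tests by using larger conditioning sets. Franquesa Monés et al. (2026) condition on entire ancestral sets. The blocked-path variant (BPIT) of the Path-Driven Independence Testing algorithm uses the partially learned undirected graph to condition on two consecutive nodes of certain paths (Anonymous, n.d.). Its authors found that the larger sets harm accuracy. They concluded that the approach calls for accurate CI tests that scale linearly with the conditioning size.

In terms of samples, no such test exists for arbitrary distributions: conditioning on $k$ binary variables costs $\Theta(2^{6k/7})$ samples (Canonne et al., 2018). A test inside a structure-learning algorithm has two further resources, though. It sees all $N$ variables, and it knows something about the graph. One way to use them is to learn the whole distribution, but that takes $\Omega(N)$ samples even when the directed acyclic graph (DAG) is known (Dasgupta, 1997; Canonne et al., 2017).

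Less is known about the marginals of a learned network. Greiner et al. (1997) gave an example where a fitted network answers a query far more efficiently than direct counting. Van Allen et al. (2008) derived asymptotic variances of such answers. For Ising models on an unknown tree, $\mathcal O(\log N)$ samples suffice for all $k$-variable marginals, with a factor exponential in $k$ (Bresler & Karzand, 2020; Boix-Adserà et al., 2021). Choo et al. (2023) obtained polynomial bounds for the leaves of a tree. For interventional marginals in a known graph, allowing hidden confounders, the bounds of Bhattacharyya et al. (2020) are either linear in $N$ or exponential in $k$.

In this paper, we show that the existence of linear tests depends on whether the edge directions are known. We assume that each possible configuration of a node and its parents has probability at least a constant. Given the DAG, we prove that the maximum-likelihood network estimates a marginal from a number of samples proportional to its *entropy* plus $\log N$ (Theorem 1). This yields CI tests whose sample size is linear in the order, even if the DAG is only known to lie in a short list (Theorem 2). The rate for answering all tests at once is optimal (Proposition 1). We then prove that knowing the exact skeleton can leave the cost exponential, even with bounded degree, strictly positive tables and faithfulness (Theorem 3).

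## 2 BACKGROUND

Let $\mathcal X=\{X_1,\dots,X_N\}$ be random variables with at most $q\ge2$ values each and joint distribution $P$. A DAG $\mathcal G$ is an *I-map* for $P$ if $P=\prod_i p_i(X_i\mid \mathrm{Pa}_i)$, where $\mathrm{Pa}_i$ denotes the parents of $X_i$ and $p_i$ is its conditional probability table. An I-map may have superfluous edges. It is a *P-map*, and $P$ is *faithful* to it, if its d-separations are exactly the conditional independencies of $P$. We index the variables in a topological order.

A *row* is a pair $(i,u)$ with $P(\mathrm{Pa}_i=u)>0$. A *cell* is a triple $(i,u,x)$ with $P(\mathrm{Pa}_i=u,X_i=x)>0$.

**Assumption 1** *The DAG $\mathcal G$ is an I-map for $P$, and every cell satisfies $P(\mathrm{Pa}_i=u,X_i=x)\ge\alpha$.*

Deterministic nodes are allowed. If the in-degree is at most $d$ and all table entries are at least $\lambda$, the assumption holds with $\alpha=\lambda^{d+1}$.

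A *sample* is an independent draw of all $N$ variables. Given $m$ samples, let $n_{iu}$ and $n_{iux}$ count the occurrences of $\mathrm{Pa}_i=u$ and of $(\mathrm{Pa}_i,X_i)=(u,x)$. The *fitted network* $\hat P$ has the maximum-likelihood tables $\hat p_i(x\mid u)=n_{iux}/n_{iu}$, taken uniform when $n_{iu}=0$.

An *intervention* replaces some tables by point masses. It is *admissible* if, when the variables are then generated in order, the parent configuration of every other node is always a row of $P$.

We write $P_{\mathcal T}$ for the marginal on $\mathcal T\subseteq\mathcal X$, $H$ for entropy, TV for total variation distance and KL for Kullback–Leibler divergence. Logarithms are natural unless a base is shown.

**Definition 1 (Dependence)** *For distinct variables $X,Y\notin\mathcal S$, let*
$$\mathrm{dep}_P(X,Y\mid\mathcal S)=\mathrm{TV}\big(P_{XY\mathcal S},\;P_{X\mid\mathcal S}P_{Y\mid\mathcal S}P_{\mathcal S}\big).$$
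*An answer to the test $(X,Y,\mathcal S)$ is $\varepsilon$-correct if it is "independent" whenever this quantity is zero, and "dependent" whenever it is at least $\varepsilon$. The order of the test is $|\mathcal S|$.*

The following standard fact reduces testing to estimation.

**Lemma 1** *For any distributions $P$ and $P'$,*
$$|\mathrm{dep}_P(X,Y\mid\mathcal S)-\mathrm{dep}_{P'}(X,Y\mid\mathcal S)|\le4\,\mathrm{TV}(P_{XY\mathcal S},P'_{XY\mathcal S}).$$

Two examples show why neither parameter counting nor sensitivity analysis gives linear tests.

**Example 1** *Take uniform bits $\mathcal S=\{S_1,\dots,S_k\}$ and $2^k$ independent coins with unknown success probabilities in $[1/4,3/4]$. Place the coins at the leaves of a binary tree. Each node at height $j$ copies one of the two nodes below it, as selected by $S_j$. Let $Y$ be the top node. The in-degree is three, yet the marginal on $\mathcal S\cup\{Y\}$ has $2^k$ free parameters.*

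**Example 2** *Let $Y$ be the output of a deep ternary tree of majority gates over fair coins. A small common bias in the coins grows by a factor of about $3/2$ per level. Hence, arbitrarily small errors in the tables can cause a constant error in the marginal of a single variable.*

## 3 THE FITTED-NETWORK TEST

### 3.1 THE IDEA

Why should a fitted network avoid the accumulation in Example 2? Its errors have no systematic direction. Reveal the data one column at a time, in topological order. Given the earlier columns, each observed row of $\hat p_i$ is an unbiased estimate of the corresponding row of $p_i$. The next lemma bounds the effect of one such row.

**Lemma 2** *Let $p$ be a positive probability vector and $\tilde p$ a random probability vector on the same finite set. Suppose that $\mathbb E\tilde p=p$ and $\mathbb E(\tilde p(x)/p(x)-1)^2\le v<1$ for all $x$. Let $s=1/(1-v)$. Then every function $h\ge0$ satisfies*
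$$\mathbb E\Big(\sum_x\tilde p(x)h(x)\Big)^2\le\Big(\sum_xp(x)h(x)^s\Big)^{2/s}.$$

This is a hypercontractive inequality with constant one, so it can be applied at all $N$ nodes without loss.

**Lemma 3** *Let $\mathcal G$ be an I-map for $P$, and let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be a filtration. Let $\tilde P$ be a network on $\mathcal G$ whose $i$-th table $\tilde p_i$ is $\mathcal F_i$-measurable and, in each row, supported on the cells. Suppose that every row of $\tilde p_i$ satisfies the hypotheses of Lemma 2 conditionally on $\mathcal F_{i-1}$, with mean the corresponding row of $p_i$. Then for every $\mathcal T\subseteq\mathcal X$,*
$$\mathbb E\,\mathrm{KL}(\tilde P_{\mathcal T}\,\|\,P_{\mathcal T})\le2v\,H(P_{\mathcal T}).$$

The proof adapts the tensorization argument of Bonami (1970). A first-order analogue is the bound of Barnes et al. (2020) on the Fisher information in a quantized sample. Conditional unbiasedness of empirical tables is also used in off-policy evaluation (Xie et al., 2019).

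A learning algorithm chooses its tests after seeing the data, so we need a tail bound strong enough to cover all sets $\mathcal T$. Following the change-of-measure method of Marton (1986), we condition on the event that the estimate is poor. This biases the tables, but the total squared bias is small unless the event is very unlikely. We remove the bias and apply Lemma 3 to what remains.

**Theorem 1** *Under Assumption 1, the network fitted from $m$ samples satisfies, for every $\mathcal T\subseteq\mathcal X$ and $\varepsilon>0$,*
$$\Pr\big[\mathrm{TV}(\hat P_{\mathcal T},P_{\mathcal T})\ge\varepsilon\big]\le\exp\Big(H(P_{\mathcal T})-\frac{\alpha m\varepsilon^2}{28}\Big)+\frac{2N}{\alpha}\exp\Big(-\frac{\alpha m}{300}\Big).$$
*The inequality also holds when $P_{\mathcal T}$ and $\hat P_{\mathcal T}$ denote the marginals after the same admissible intervention, with the tables still fitted from observational samples.*

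For $|\mathcal T|=k$, the prefactor $e^{H(P_{\mathcal T})}$ is at most $q^k$. In the usual bound for the empirical contingency table, the prefactor is $2^{q^k}$. All proofs are in the Appendix.

### 3.2 THE ALGORITHM

We represent partial knowledge of the graph by a list $\mathcal L$ of DAGs, chosen independently of the samples used for testing. A partially directed graph with $r$ undirected edges gives $|\mathcal L|\le2^r$. A learned DAG that may have up to $r$ missing, extra or reversed edges gives $|\mathcal L|\le N^{2r}$.

Algorithm 1 fits every candidate and selects a marginal by the minimum-distance rule (Devroye & Lugosi, 2001). The same samples are used for all tests.

---

**Algorithm 1:** The Fitted-Network Test

**Input:** $2m$ samples; a list $\mathcal L$; a threshold $\varepsilon$; a test $(X,Y,\mathcal S)$
**Output:** "independent" or "dependent"

1. Fit every DAG $a\in\mathcal L$ on the first $m$ samples. Let $Q_a$ be its marginal on $\mathcal T=\mathcal S\cup\{X,Y\}$.
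2. Let $\bar P$ be the empirical distribution of $\mathcal T$ in the other $m$ samples.
3. Let $\mathcal A$ consist of the sets $\{t:Q_a(t)>Q_b(t)\}$ for $a,b\in\mathcal L$.
4. Choose $a$ minimizing $\max_{A\in\mathcal A}|Q_a(A)-\bar P(A)|$.
5. Return "independent" if and only if $\mathrm{dep}_{Q_a}(X,Y\mid\mathcal S)<\varepsilon/2$.

---

Steps 2–4 are unnecessary when the DAG is known. Steps 1 and 5 require inference and can take exponential time.

### 3.3 EXAMPLES

**Example 1 (revisited)** *Assumption 1 holds with $\alpha=1/32$, and $\log N=\mathcal O(k)$. By Theorem 1, $\mathcal O(k/\varepsilon^2)$ samples estimate the marginal on $\mathcal S\cup\{Y\}$ within $\varepsilon$. Using those $k+1$ columns alone requires $\Omega(2^k)$ samples for small constant $\varepsilon$.*

**Example 2 (revisited)** *Here $\alpha=1/8$. With $\mathcal O(\varepsilon^{-2}+\log N)$ samples, the fitted marginal of $Y$ is within $\varepsilon$ of the truth with probability $0.99$. The estimation errors cancel, although errors of the same size and a common sign would be amplified to a constant.*

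### 3.4 SOUNDNESS, COMPLETENESS, AND COMPLEXITY

**Theorem 2** *Suppose that some DAG in $\mathcal L$ satisfies Assumption 1. Let $1\le k\le N-2$ and $\varepsilon,\delta\in(0,1)$. There is an absolute constant $C$ such that, if*
$$m\ge\frac{C}{\alpha\varepsilon^2}\Big(k\log\frac{eqN}{k}+\log\frac{|\mathcal L|}{\alpha\delta}\Big),$$
*then with probability at least $1-\delta$, Algorithm 1 is $\varepsilon$-correct on all tests of order at most $k$ simultaneously. For one test fixed in advance, the term $k\log(eqN/k)$ can be replaced by $k\log q+\log N$.*

The simultaneous guarantee covers adaptively chosen tests. For constant $\alpha$ and $q$, its dependence on $k$, $N$ and $\varepsilon$ is optimal in the following range.

**Proposition 1** *Let $k\ge1$, $N\ge256k+2$ and $\varepsilon\le1/24$. There is a DAG of in-degree two on $N$ binary variables with the following property. Suppose a procedure is $\varepsilon$-correct on all tests of order at most $k$ simultaneously, with probability at least $2/3$, whenever this DAG satisfies Assumption 1 with $\alpha=1/16$. Then it uses $\Omega(k\log(N/k)/\varepsilon^2)$ samples.*

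## 4 TESTS THAT KNOW ONLY THE SKELETON

During edge deletion, PC and BPIT hold an undirected supergraph of the skeleton. Could that graph replace the DAG in Theorem 2? It cannot, even after all spurious edges have been removed.

**Theorem 3** *For every sufficiently large $k$, there are an undirected graph $\mathcal H$ of maximum degree six on $N=2^{\mathcal O(k)}$ binary variables, a test $(X,Y,\mathcal S)$ of order $k$, and a family of Bayesian networks such that the following hold.*

*(i) Every member is faithful to its DAG, has skeleton $\mathcal H$ and in-degree at most three, and has all table entries at least $1/200$. The DAGs agree on the direction of every edge outside a fixed matching.*

*(ii) In every member, either $\mathcal S$ d-separates $X$ and $Y$, or $\mathrm{dep}(X,Y\mid\mathcal S)\ge1/20$.*

*(iii) Any procedure that decides which case holds, with probability at least $2/3$ on every member, needs at least $2^{k/3}/4$ samples.*

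The members satisfy Assumption 1 with $\alpha=200^{-4}$. Thus, revealing the directions of the matching reduces the cost of the same test to $\mathcal O(k)$.

The idea is to hide an arbitrary Boolean function in the directions of weak edges. We build a bounded-degree *selector* in which any one of many edges can be reversed. Each choice correlates the selector's output slightly with a different parity of some source bits, and the choice is practically invisible in the data. A majority tree over many selectors then adds these parities up to the Fourier expansion of the hidden function. Each sample reveals essentially one value of that function, so a birthday argument applies.

Theorem 3 has two further consequences. First, the term $\log|\mathcal L|$ in Theorem 2 cannot be replaced by $(\log|\mathcal L|)^{o(1)}$, because the matching has $2^{\mathcal O(k)}$ edges. Second, all members are Markov networks with bounded interactions on one known graph of degree at most 36, the square of $\mathcal H$. By Lemma 1, estimating their marginal on $\mathcal S\cup\{X,Y\}$ with error below $1/160$ also takes exponentially many samples. So Theorem 1 does not extend to general Markov networks.

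Table 1: Sample size for tests of order $k$ on binary variables, with small constant $\varepsilon$ and $\alpha$.

| KNOWLEDGE | TASK | SAMPLES |
|---|---|---|
| None (Canonne et al., 2018) | One test | $\Theta(2^{6k/7})$ |
| Skeleton of degree six, $N=2^{\mathcal O(k)}$ | One test | $\Omega(2^{k/3})$ |
| DAG up to $r$ edge errors | All tests | $\mathcal O((k+r)\log N)$ |
| DAG | One test | $\mathcal O(k+\log N)$ |
| DAG, $N\ge256k+2$ | All tests | $\Theta(k\log(N/k))$ |

## 5 CONCLUSION

Under Assumption 1, CI tests with sample size linear in the conditioning size exist once an I-map is known to lie in a short list. An undirected graph does not suffice in general, even if it is the exact skeleton and has bounded degree. Hence, no general-purpose linear test can be built from the undirected graph that BPIT maintains.

The lower bound concerns a prescribed test. It does not show that structure learning itself needs exponentially many samples, and it leaves room for tests tailored to the particular separators of an algorithm. It also remains open whether one fixed test, given the DAG, can always be answered with a number of samples sublinear in $k$.

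## REFERENCES

Anonymous. The Path-Driven Independence Testing (PIT) Algorithm. Manuscript, n.d.

L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

A. Bhattacharyya, S. Gayen, S. Kandasamy, A. Maran, N. V. Vinodchandran. Learning and sampling of atomic interventions from observations. *ICML*, 2020.

E. Boix-Adserà, G. Bresler, F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. *FOCS*, 2021.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.

G. Bresler, M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.*, 2020.

C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. *COLT*, 2017.

C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

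D. Choo, Y. Dagan, C. Daskalakis, A.-V. Kandiros. Learning and testing latent-tree Ising models efficiently. *COLT*, 2023.

S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 1997.

L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. *AISTATS*, 2026.

R. Greiner, A. Grove, D. Schuurmans. Learning Bayesian nets that perform well. *UAI*, 1997.

A. Makur, E. Mossel, Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory*, 2020.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

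T. Van Allen, A. Singh, R. Greiner, P. Hooper. Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence*, 2008.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

T. Xie, Y. Ma, Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.

## A APPENDIX

**Proof of Lemma 1.** Let $D=\|P_{XY\mathcal S}-P'_{XY\mathcal S}\|_1$, and define conditionals arbitrarily on null events. The $\ell_1$ distance between $P(x,s)P(y\mid s)$ and $P'(x,s)P'(y\mid s)$ is at most
$$D+\sum_{y,s}P'(s)\,|P(y\mid s)-P'(y\mid s)|\le D+\sum_s|P'(s)-P(s)|+\sum_{y,s}|P(y,s)-P'(y,s)|\le3D.$$
The triangle inequality gives the result. $\square$

**Proof of Lemma 2.** The case $h=0$ is trivial, so normalize $\sum_xp(x)h(x)=1$. Let $D=\mathrm{KL}(ph\,\|\,p)=\sum_xp(x)h(x)\log h(x)$ and $\rho=\tilde p/p-1$. Since $\sum_xp(x)\rho(x)=0$,
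$$\sum_x\tilde p(x)h(x)-1=\sum_xp(x)\rho(x)(h(x)-1).$$
This variable has mean zero. By the inequalities of Minkowski and Pinsker, its second moment is at most $v(\sum_xp(x)|h(x)-1|)^2\le2vD$. So the left side of the claimed inequality is at most $e^{2vD}$.

Jensen's inequality under the distribution $ph$ gives $\log\sum_xp(x)h(x)^s\ge(s-1)D$. Since $(s-1)/s=v$, the right side is at least $e^{2vD}$. $\square$

**Proof of Lemma 3.** Fix an event $A$ with $P(A)>0$. The network $\tilde P$ is supported on the support of $P$. Taking conditional expectations in reverse order gives $\mathbb E\tilde P(A)=P(A)$. Let $s=1/(1-v)$ and define
$$M_i=\sum_{x_{\le i}}\tilde P(x_{\le i})\,P(A\mid x_{\le i})^{1/s},$$
where the sum is over prefixes of positive probability. Then $M_0=P(A)^{1/s}$ and $M_N=\tilde P(A)$. Write
$$M_i=\sum_{x_{<i}}\tilde P(x_{<i})\sum_{x_i}\tilde p_i(x_i\mid x_{\mathrm{Pa}_i})\,P(A\mid x_{\le i})^{1/s}.$$
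The outer weights are nonnegative and $\mathcal F_{i-1}$-measurable. By Lemma 2, the conditional $L^2$ norm of the inner sum is at most $P(A\mid x_{<i})^{1/s}$. Minkowski's inequality therefore gives $\mathbb E[M_i^2\mid\mathcal F_{i-1}]\le M_{i-1}^2$. Hence $\mathbb E\tilde P(A)^2\le P(A)^{2-2v}$.

The ratio $Z=\tilde P(A)/P(A)$ has mean one, so Jensen's inequality gives
$$\mathbb E[Z\log Z]\le\log\mathbb EZ^2\le2v\log(1/P(A)).$$
Multiply by $P(A)$ and sum over the events $A=\{\mathcal T=t\}$. $\square$

**Proof of Theorem 1.** If $\alpha m\le14$, the bound exceeds one. So assume $v=14/(\alpha m)<1$.

Let $\mathcal E$ be the event that every cell count is within $10\%$ of its expectation. There are at most $N/\alpha$ cells, so the Chernoff bound gives $\Pr(\mathcal E^c)\le(2N/\alpha)e^{-\alpha m/300}$. Let
$$\mathcal B=\mathcal E\cap\{\mathrm{TV}(\hat P_{\mathcal T},P_{\mathcal T})\ge\varepsilon\}.$$
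We may assume $\Pr(\mathcal B)=e^{-\kappa}>0$. It remains to bound $\kappa$ from below.

Let $\mathbb Q=\Pr(\cdot\mid\mathcal B)$, and let $\mathcal F_i$ be generated by the first $i$ data columns. Let $\kappa_i$ be the KL divergence of the conditional law of column $i$ given $\mathcal F_{i-1}$ under $\mathbb Q$ from its conditional law under $\Pr$. By the chain rule, $\sum_i\mathbb E_{\mathbb Q}\kappa_i=\kappa$. Every $\mathcal F_i$-measurable $\phi$ satisfies the variational inequality
$$\mathbb E_{\mathbb Q}[\phi\mid\mathcal F_{i-1}]\le\kappa_i+\log\mathbb E[e^\phi\mid\mathcal F_{i-1}].\tag{1}$$

*Step 1: the errors under $\mathbb Q$.* For a cell $(i,u,x)$, put
$$\mu=n_{iu}\,p_i(x\mid u),\qquad\rho=\frac{n_{iux}}{\mu}-1,\qquad\bar\rho=\mathbb E_{\mathbb Q}[\rho\mid\mathcal F_{i-1}].$$
Thus $\hat p_i=p_i(1+\rho)$. Under $\mathbb Q$, we always have $\mu\ge0.9\alpha m$ and $\rho,\bar\rho\in[-2/11,2/9]$. The quantity $\mu$ is $\mathcal F_{i-1}$-measurable. Under $\Pr$, given $\mathcal F_{i-1}$, the count $n_{iux}$ is binomial with mean $\mu$.

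For $|t|\le1$, the binomial moment generating function gives $\mathbb E[e^{t\mu\rho}\mid\mathcal F_{i-1}]\le e^{\mu t^2}$. Taking $\phi=t\mu\rho$ with $t=\bar\rho/2$ in (1) yields
$$\bar\rho^{\,2}\le4\kappa_i/\mu\le v\kappa_i.\tag{2}$$

Next take $\phi=\mu\min(\rho^2,1)/6$. The Chernoff bound $\Pr(|\rho|\ge t\mid\mathcal F_{i-1})\le2e^{-\mu t^2/3}$ for $0\le t\le1$ gives $\Pr(e^\phi\ge y\mid\mathcal F_{i-1})\le2/y^2$ for $y\ge1$. Hence $\mathbb E[e^\phi\mid\mathcal F_{i-1}]\le3$, and (1) yields
$$\mathbb E_{\mathbb Q}[\rho^2\mid\mathcal F_{i-1}]\le\frac{6(\kappa_i+\log3)}{\mu}\le v\max(1,\kappa_i).\tag{3}$$

*Step 2: removing the bias.* Define, cell by cell,
$$\tilde p_i=\begin{cases}p_i\,(1+\rho-\bar\rho)&\text{if }\kappa_i\le1,\\ p_i&\text{if }\kappa_i>1.\end{cases}$$
Each row sums to one, because $p_i\rho$ and $p_i\bar\rho$ sum to zero over the row. Also $\tilde p_i\ge p_i/2$. Under $\mathbb Q$, these tables are conditionally unbiased, and (3) bounds their relative conditional variances by $v$. Lemma 3, applied under $\mathbb Q$, gives
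$$\mathbb E_{\mathbb Q}\,\mathrm{KL}(\tilde P_{\mathcal T}\,\|\,P_{\mathcal T})\le2vH(P_{\mathcal T}).\tag{4}$$

*Step 3: the cost of the correction.* By the chain rule,
$$\mathrm{KL}(\hat P\,\|\,\tilde P)=\sum_i\sum_u\hat P(\mathrm{Pa}_i=u)\,\mathrm{KL}\big(\hat p_i(\cdot\mid u)\,\|\,\tilde p_i(\cdot\mid u)\big).$$
Bound each row divergence by the $\chi^2$ divergence. It is then at most $2\sum_xp_i\bar\rho^{\,2}$ if $\kappa_i\le1$, and at most $2\sum_xp_i\rho^2$ otherwise. By (2) and (3), its conditional expectation under $\mathbb Q$ is at most $2v\kappa_i$ in both cases. The weights $\hat P(\mathrm{Pa}_i=u)$ are $\mathcal F_{i-1}$-measurable and sum to one. Therefore
$$\mathbb E_{\mathbb Q}\,\mathrm{KL}(\hat P\,\|\,\tilde P)\le2v\kappa.\tag{5}$$

Combining (4) and (5) with the triangle, Pinsker and Jensen inequalities gives
$$\varepsilon\le\mathbb E_{\mathbb Q}\,\mathrm{TV}(\hat P_{\mathcal T},P_{\mathcal T})\le\sqrt{v\kappa}+\sqrt{vH(P_{\mathcal T})}\le\sqrt{2v\,(\kappa+H(P_{\mathcal T}))}.$$
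Thus $\kappa\ge\alpha m\varepsilon^2/28-H(P_{\mathcal T})$, as required.

For an admissible intervention, define $\mathcal B$ using the intervened marginals, and put the same point masses into all three networks. These tables satisfy the hypotheses of Lemma 3 and contribute zero to (5). All other nodes use only rows of the original $P$, so the same proof applies. $\square$

**Proof of Theorem 2.** Let $b\in\mathcal L$ satisfy Assumption 1, and fix $\mathcal T$ with $|\mathcal T|\le k+2$. Put
$$D=\mathrm{TV}(Q_b,P_{\mathcal T}),\qquad\Delta=\max_{A\in\mathcal A}|\bar P(A)-P_{\mathcal T}(A)|.$$
The score of $b$ in Step 4 is at most $D+\Delta$, and hence so is the score of the selected $a$. Since a set in $\mathcal A$ attains $\mathrm{TV}(Q_a,Q_b)$, this distance is at most $2(D+\Delta)$. Thus $\mathrm{TV}(Q_a,P_{\mathcal T})\le3D+2\Delta$.

If $D,\Delta<\varepsilon/40$, Lemma 1 shows that the dependence is estimated with error below $\varepsilon/2$. Every test on $\mathcal T$ is then $\varepsilon$-correct. By Theorem 1, and by Hoeffding's inequality given the first $m$ samples, this fails with probability at most
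$$q^{k+2}e^{-c\alpha m\varepsilon^2}+\frac{2N}{\alpha}e^{-c\alpha m}+2|\mathcal L|^2e^{-cm\varepsilon^2}$$
for an absolute constant $c>0$. This proves the claim for one test. For all tests, take a union bound over the at most $(eN/(k+2))^{k+2}$ sets $\mathcal T$, and use $\log N\le k\log(eN/k)$. $\square$

**Proof of Proposition 1.** All variables take values $\pm1$. The DAG has roots $X,Y$ and their common children $Z_1,\dots,Z_{N-2}$. Let $\beta=12\varepsilon/\sqrt k\le1/2$. For an index set $J$, let $P_J$ have uniform roots and
$$\mathbb E[Z_j\mid X,Y]=\beta XY\,\mathbf 1\{j\in J\}.$$
Assumption 1 holds with $\alpha=1/16$.

Let $|J|=k$. Conditioning on variables indexed outside $J$ leaves $X$ and $Y$ independent. Now condition on $r\ge k/2$ variables indexed in $J$. Direct calculation gives $\mathrm{dep}=\frac12\mathbb E|O(z)|$, where $z$ is uniform on $\{\pm1\}^r$ and $O$ is the odd-degree part of $\prod_j(1+\beta z_j)$.

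Put $t=r\beta^2\in[72\varepsilon^2,1/4]$. By Hölder's inequality and the fourth moment, the linear part of $O$ has $L^1$ norm at least $\sqrt{t/3}$. The remaining part has squared $L^2$ norm at most $\sinh t-t\le t^3/5$. Therefore $\mathrm{dep}\ge\sqrt t/8\ge\varepsilon$.

Take $k$ disjoint groups of $w=\lfloor(N-2)/k\rfloor\ge256$ indices, and consider sets $J$ with one index per group. Greedy selection gives at least $w^k/(2^kw^{k/2})\ge w^{3k/8}$ such sets with pairwise differences $|J\setminus J'|\ge k/2$. Correct answers identify the true $J$ among them. Indeed, it is the only one for which the test conditioning on $J\setminus J'$ returns "dependent" for every other $J'$.

Finally, $\mathrm{KL}(P_J\,\|\,P_\emptyset)\le k\beta^2=144\varepsilon^2$. Fano's inequality gives
$$144m\varepsilon^2\ge\tfrac14k\log w-\log2\ge\tfrac18k\log w.\qquad\square$$

For Theorem 3, all variables again take values $\pm1$. A *gate* computes a product, or a majority of three inputs, and multiplies the result by an independent *flip* that equals $-1$ with probability $0.01$. A majority gate with independent inputs of mean $x$ has output mean
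$$\psi(x)=0.49\,(3x-x^3).$$
The function $\psi$ is odd and increasing on $[-1,1]$. If the inputs are independent and each differs from a given sign with probability at most $0.05$, then the output differs from it with probability at most
$$3(0.05)^2+0.01<0.02.\tag{6}$$

We first need many nearly independent copies of a random sign in a network of bounded degree. The construction uses the restoring layers of von Neumann (1956); see also Makur et al. (2020).

**Lemma 4 (Source)** *For every integer $R\ge1$ and $0<\zeta\le1/2$, there is a network of uniform roots and majority gates with $(R/\zeta)^{\mathcal O(1)}$ nodes, maximum degree at most six, and $R$ childless outputs. With probability at least $1-\zeta$, the outputs equal $\sigma\xi_1,\dots,\sigma\xi_R$. Here $\sigma,\xi_1,\dots,\xi_R$ are independent signs, $\sigma$ is uniform, and the $\xi_j$ are identically distributed with $\Pr(\xi_j=-1)\le0.02$.*

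**Proof of Lemma 4.** We choose the wiring at random and fix it at the end. Take layers of large odd width $W$, the first consisting of uniform roots. Node $i$ of each later layer is a majority gate on nodes $\pi_1(i),\pi_2(i),\pi_3(i)$ of the preceding layer. The permutations are uniform and independent, also across layers. Inputs may coincide.

Let $x_t$ be the average of layer $t$. Given the past, $x_{t+1}$ has mean $\psi(x_t)$. The input indices of two distinct gates are within total variation distance $3/W$ of being independent, so the variance of $x_{t+1}$ is at most $7/W$. Put $y_t=\min(|x_t|,0.9)$. Since $|\psi(x_t)|\ge1.07y_t$, Chebyshev's inequality gives
$$\Pr\big[y_{t+1}<\min(1.02y_t,0.9)\mid\text{past}\big]\le\frac{2800}{Wy_t^2}.\tag{7}$$

Given the past and the next permutations, $Wx_{t+1}$ is a sum of independent signs, each of variance $1-0.98^2$. By the Berry–Esseen theorem, for large $W$ we have $y_{t+1}\ge1000/\sqrt W$ with probability at least an absolute constant $c>0$. From such a state, the bounds (7) along a geometrically growing sequence sum to less than $1/2$.

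So from any state, $y$ reaches $0.9$ within $\mathcal O(\log W)$ layers with probability at least $c/2$. By (7), it then leaves that value with probability $\mathcal O(1/W)$ per layer. After $T=\mathcal O(\log^2W)$ layers, we thus have $|x_T|\ge0.9$ except with probability $\mathcal O(T/W)$. Let $\sigma$ be the sign of $x_T$. By symmetry, it is uniform for every wiring.

The outputs are the tops of $R$ disjoint ternary majority trees of depth $D\ge1$. Their leaves are independent uniform choices from the last layer. Compare each tree with an ideal tree that has the same flips but all leaves equal to $\sigma$. The ideal outputs are $\sigma\xi_j$, where $\xi_j$ depends only on the flips of tree $j$. By (6), they have the required law.

Condition on a last layer with $|x_T|\ge0.9$. By (6), every node of either tree differs from $\sigma$ with probability at most $0.05$. Replace the three inputs of a gate by their ideal versions, one at a time. A replacement matters only if that input changes and the other two disagree. The latter event has probability at most $0.1$, and the three subtrees are independent. Hence the probability that a real node differs from its ideal version shrinks by a factor $0.3$ per level.

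Count a repeated leaf as a failure too. The total failure probability is at most
$$\mathcal O(T/W)+R\,0.3^D+(R3^D)^2/W.$$
This is at most $\zeta$ for suitable $D=\mathcal O(\log(R/\zeta))$ and $W=(R/\zeta)^{\mathcal O(1)}$. Some wiring attains this bound. It has no repeated leaf, so its degree is at most six. $\square$

**Proof of Theorem 3.** Set
$$n=\lfloor2k/3\rfloor,\qquad L=2^{n+1},\qquad\gamma=L^{-26},\qquad K=\gamma^{-2}.$$
We show that $m\le2^{n/2}/2$ samples do not suffice. This proves (iii), since $2^{n/2}/2\ge2^{k/3}/4$. Terms $o(1)$ refer to $k\to\infty$.

*Step 1: sources and parities.* Take $n+1$ independent sources from Lemma 4, with signs $\sigma=(\sigma_0,\dots,\sigma_n)$ and $\zeta=L^{-3}$. Call their outputs *copies*. Each copy is used at most once, and $R=L^{\mathcal O(1)}$ will be enough.

The sources are the same in all instances and affect the other nodes only through the copies. Hence a tester can simulate the internal source nodes from the copies. We may therefore replace the copies by their ideal versions from Lemma 4. This changes the law of $m$ samples by at most $m(n+1)\zeta=o(1)$ in total variation. It changes each dependence of $X$ and $Y$ given $\mathcal S$ by $o(1)$, by Lemma 1. We work in this ideal model and also reveal $\sigma$ in every sample.

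For $\ell\subseteq\{0,\dots,n\}$, let $\chi_\ell(\sigma)=\prod_{i\in\ell}\sigma_i$. Following von Neumann (1956), we compute this parity by a tree of gates. Split $\ell$ into halves and multiply the formulas for the halves by a product gate. Then take the majority of three disjoint versions of this product. A singleton is computed by a copy, and the empty set by a root of mean $0.98$.

If each half errs with probability at most $0.02$, the product errs with probability at most $0.05$, and (6) restores the bound $0.02$. So the formula has $n^{\mathcal O(1)}$ nodes and errs with probability at most $0.02$. Its error depends only on its own flips and copy noises, not on $\sigma$.

Let $X$ be a copy of $\sigma_0$. By the Gilbert–Varshamov bound, for large $k$ there is a binary linear code of length $k$, dimension $n$ and minimum distance greater than $k/20$. Let $\mathcal S$ consist of the outputs of $k$ parity formulas for the codeword of $(\sigma_1,\dots,\sigma_n)$. Since $0.02<1/40$, the nearest-codeword decoding $\mathrm{dec}(\mathcal S)$ equals $(\sigma_1,\dots,\sigma_n)$ with probability $1-o(1)$.

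*Step 2: the selector.* Take a complete binary tree with $KL$ leaves. Call its $K$ subtrees at depth $\log_2K$ *blocks*. In each block, label the leaves $j$ bijectively by the subsets $\ell(j)\subseteq\{0,\dots,n\}$. Create the following variables.

- Each leaf $j$ has a uniform root variable $A_j$, also denoted $U_j$.
- Each internal vertex $w$ has a product gate $U_w$ on $U_v$ and $U_{v'}$, where $v,v'$ are the two vertices below $w$. The top gate is the selector's output $U$.
- Each vertex $v$ directly below $w$, with sibling $v'$, has a product gate $C_v$ on $C_w$ and $U_{v'}$. For the top vertex, $C_w$ is omitted and read as $1$.
- Each leaf $j$ has a product gate $B_j$ on $C_j$ and a new formula for $\chi_{\ell(j)}$. We also add the edge $A_j\to B_j$, on which the table of $B_j$ does not depend.

Call this the *base* selector. The edges $A_j\to B_j$ form a matching. The gate $C_j$ depends only on subtrees that exclude $j$, so there is no other directed path from $A_j$ to $B_j$. Thus any one matching edge can be reversed without creating a cycle.

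For $v$ directly below $w$, the product $U_vC_v$ equals $U_wC_w$ times the flips of $U_w$ and $C_v$. Following the path to a leaf $j$ in block $\beta$ gives
$$A_jB_j=U\,\chi_{\ell(j)}(\sigma)\,\eta_\beta\,\xi_j.\tag{8}$$
Here $\eta_\beta$ is the product of the $2\log_2K$ flips collected on the way to the block. The sign $\xi_j$ is the product of the remaining path flips, the flip of $B_j$, and the error sign of its formula.

In the base selector, $U$ is uniform. Moreover, $\sigma$, $U$, the vector $(\eta_\beta)_\beta$ and the $K$ vectors $(\xi_j)_{j\in\beta}$ are mutually independent. The mean $\tau_{\ell(j)}=\mathbb E\xi_j$ depends only on the label and is at least $0.96\cdot0.98^{2n+3}\ge1/L$.

*Step 3: hiding a function.* For $g:\{\pm1\}^{n+1}\to\{\pm1\}$, define
$$\theta_\ell=\tau_\ell^{-1}\sum_sg(s)\chi_\ell(s),\qquad Z_\beta=\frac1L\sum_{j\in\beta}\theta_{\ell(j)}\chi_{\ell(j)}(\sigma)\,\xi_j.$$
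Then $|\theta_\ell|\le L^2$ and $|Z_\beta|\le L^2$. By Fourier inversion, $\mathbb E[Z_\beta\mid\sigma]=g(\sigma)$ in the base selector.

Choose a uniform leaf $j$, which stays fixed across samples. If $\theta_{\ell(j)}\ne0$, reverse its matching edge and give $A_j$ the table $(1+\gamma\theta_{\ell(j)}A_jB_j)/2$. Otherwise change nothing. Given $\sigma$, the new density relative to the base selector is $1+\gamma\theta_{\ell(j)}A_jB_j$. By (8), its average over $j$ is
$$1+\frac{\gamma U}{K}\sum_\beta\eta_\beta Z_\beta.\tag{9}$$
Averaged over $j$, the output therefore has conditional mean $\mu g(\sigma)$, where
$$\mu=\gamma\,0.98^{2\log_2K}\ge\gamma K^{-1/12}=\gamma^{7/6}.$$

Take $M=3^D$ selectors with independent leaf choices. Let $Y$ be the top of a ternary majority tree on their outputs. We have $\psi(x)\ge1.45x$ on $[0,0.2]$, $\psi(x)>x$ on $(0,0.97]$, and $1.45^3>3$. Hence we can choose $D$ so that the $D$-th iterate of $\psi$ at $\mu$ is at least $0.97$, with
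$$M=\mathcal O(\mu^{-3})=\mathcal O(\gamma^{-7/2}).$$
Averaged over the leaf choices, the selector outputs are independent given $\sigma$. So $Y\ne g(\sigma)$ has average probability at most $0.015$.

The whole network has $L^{\mathcal O(1)}=2^{\mathcal O(k)}$ nodes, maximum degree at most six, in-degree at most three, and table entries at least $0.01$. Its skeleton does not depend on $g$ or on the leaf choices.

*Step 4: the two cases.* In the *null* case, $g$ is a uniformly random function of $\sigma_1,\dots,\sigma_n$ alone. Then $\theta_\ell=0$ whenever $0\in\ell$. No node of source $0$ is an ancestor of $Y$ or $\mathcal S$, while all ancestors of $X$ lie in that source. Hence $\mathcal S$ d-separates $X$ and $Y$.

In the *alternative* case, $g$ is a uniformly random function of all $n+1$ signs. With probability $1-o(1)$, we have $g(1,s)\ne g(-1,s)$ for at least $49\%$ of the strings $s$. By Markov's inequality, with probability at least $0.9$ the leaf choices give $P(Y\ne g(\sigma))\le0.15$.

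Suppose both hold, and consider the event $Y=g(X,\mathrm{dec}(\mathcal S))$. Its probability under $P$ is at least $0.83-o(1)$. Under $P_{X\mid\mathcal S}P_{Y\mid\mathcal S}P_{\mathcal S}$, the variable $X$ is uniform and independent of $(Y,\mathcal S)$, so its probability is at most $0.755+o(1)$. Thus an alternative instance has dependence at least $0.06$ with probability at least $0.9-o(1)$.

*Step 5: the samples do not distinguish the cases.* Condition on $g$ and on the source signs $\sigma^1,\dots,\sigma^m$ of the samples. After averaging over leaf choices, the data of different selectors are independent. Relative to the base selector, each has density
$$f=\frac1{KL}\sum_j\prod_{t=1}^m\big(1+\gamma\theta_{\ell(j)}A_j^tB_j^t\big).$$
Expand the product and use (9). This gives $f=f_0+f_1+f_2$, where
$$f_0=1+\frac\gamma K\sum_{t,\beta}U^t\eta_\beta^t\,g(\sigma^t),\qquad f_1=\frac\gamma K\sum_{t,\beta}U^t\eta_\beta^t\big(Z_\beta^t-g(\sigma^t)\big),$$
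and $f_2$ collects the terms of degree at least two in $\gamma$.

Since $m\le L$, the function $f_0$ is a probability density with $f_0\ge1/2$, and $|f_2|\le(m\gamma L^2)^2$. The terms of $f_1$ are orthogonal under the base law, so $\mathbb Ef_1^2\le m\gamma^2L^4/K$. Consequently,
$$\mathrm{KL}(f\,\|\,f_0)\le\mathbb E\frac{(f_1+f_2)^2}{f_0}\le8\gamma^4L^{12}.$$
Over all $M$ selectors, the divergence is $\mathcal O(\gamma^{1/2}L^{12})=\mathcal O(1/L)$. The remaining variables are generated from the source signs and the selector data by fixed rules. So replacing every $f$ by $f_0$ changes the law of the data by $o(1)$ in total variation.

After this replacement, the data depend on $g$ only through $g(\sigma^1),\dots,g(\sigma^m)$. The strings $(\sigma_1^t,\dots,\sigma_n^t)$ are distinct except with probability at most $m^2/2^{n+1}\le1/8$. When they are distinct, the $m$ values of $g$ are independent uniform signs in both cases. Hence the null and alternative laws of the data are within total variation distance $1/8+o(1)$.

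*Step 6: faithfulness.* For a fixed DAG on discrete variables, the tables giving an unfaithful distribution have Lebesgue measure zero (Meek, 1995). So we can perturb the tables of each actual network to make it faithful. We choose the perturbations small enough to keep all entries at least $1/200$ and to change the $m$-sample law and the dependence by $o(1)$.

Let the family consist of all null instances and those alternative instances with dependence at least $1/20$. It satisfies (i) and (ii). A procedure as in (iii) answers "dependent" with probability at most $1/3$ in the null case. In the alternative case, it does so with probability at least $\frac23(0.9-o(1))$. The difference exceeds $1/4$ for large $k$, contradicting Step 5. $\square$
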